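# OPTIMAL CONVERGENCE RATES FOR ℓ¹-REGULARIZATION OF EVERY FINITE CONVOLUTION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ℓ¹-regularization of convolution equations on $\mathbb Z^2$ with an arbitrary nonzero, finitely supported kernel and deterministic noise in ℓ². We determine the worst-case error on every class defined by best $n$-term approximation errors and prove that no reconstruction method improves it by more than a constant factor. If the symbol has zeros, the rate is that of a diagonal operator with singular values $n^{-\beta}$. Here $\varepsilon^{1/\beta}$ is the order of the area of the largest convex set on which the modulus of the symbol is below $\varepsilon$. In higher dimensions we prove optimality for symbols that vanish to constant order on a hypersurface with nonzero Gaussian curvature. For these we also find the exact trade-off between the two constants in the approximate range condition of ℓ¹-regularization theory.

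**Key words.** ℓ¹-regularization, convergence rates, order optimality, deconvolution, Fourier restriction

**AMS subject classifications.** 65J20, 47A52, 42B10

## 1. Introduction and main theorem.

Let $a$ be a real sequence on $\mathbb Z^d$. Our task is to recover a real sequence $x\in\ell^1=\ell^1(\mathbb Z^d)$ from

$$Ax:=a*x=y\tag{1.1}$$

when all we know is some $y^\delta\in\ell^2$ with $\|y-y^\delta\|_2\le\delta$, $\delta>0$. For $d=2$ this is the deblurring of an almost sparse image. One assumption is in force everywhere.

ASSUMPTION 1.1. *The kernel $a$ is nonzero and has finite support.*

The symbol $\hat a(\omega)=\sum_k a_ke^{-2\pi ik\cdot\omega}$ vanishes only on a null set, so $A:\ell^1\to\ell^2$ is injective. Since $A$ extends boundedly to $\ell^2$, it is also weak\*-to-weak continuous. Hence, for $1<p<\infty$ and $\alpha>0$, the problem

$$\frac1p\|Ax-y^\delta\|_2^p+\alpha\|x\|_1\to\min_{x\in\ell^1}\tag{1.2}$$

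has a minimizer $x_\alpha^\delta$; see [8]. We write $h_S$ for the sequence that equals $h$ on $S\subset\mathbb Z^d$ and zero elsewhere. Error bounds for (1.2) rest on the following property.

PROPERTY 1.2. *For given $\mu\ge0$ and $n\in\mathbb N$ there is $\gamma<\infty$ such that*

$$\|h_S\|_1\le\mu\|h_{S^c}\|_1+\gamma\|Ah\|_2\qquad\text{for all }h\in\ell^1\text{ and }|S|\le n.\tag{1.3}$$

Let $\gamma_n(\mu)$ be the least such $\gamma$, and let $\gamma_0(\mu)=0$. By the Hahn–Banach theorem, (1.3) says that every sign pattern on $S$ is interpolated by some $A^*z$ with $\|z\|_2\le\gamma$ and $|A^*z|\le\mu$ outside $S$. This is the approximate range condition [11, Property 1.2], required for every enumeration of $\mathbb Z^d$.

The analysis of (1.2) as a regularization method goes back to [3]. Rates for non-sparse solutions were derived in [1] from the condition that all unit vectors $e_k$ lie in $\mathcal R(A^*)$, which corresponds to $\mu=0$. Positive $\mu$ was introduced in [9, 10]. Flemming and Gerth [8] showed that, for a fixed enumeration, injectivity and weak\*-to-weak continuity yield finite $\gamma_n$ for every $\mu\in(0,1)$. Their argument does not estimate these constants.

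Gerth [11] derived the resulting rate by a direct splitting of the error. For a diagonal operator with singular values $n^{-\beta}$ and a solution with entries $n^{-\eta}$, he obtained $\gamma_n\lesssim n^{\beta+1/2}$ and the rate

$$\delta^{\frac{\eta-1}{\eta+\beta-1/2}}.\tag{1.4}$$

In [11, Remark 2.1] he suggested that, with the best constants $\gamma_n$, the rate from the splitting is optimal among all regularization methods. He left open how $\mu$ and $\gamma_n$ are related, and he expected the discrepancy principle to find their best combination. Whether $\mu$ affects the growth of $\gamma_n$ is also asked in [8].

Optimal rates have since been proved when $\|Ax\|$ is equivalent to a weighted ℓ²-norm [12, 16]; see [20] for a statistical counterpart. That theory does not apply to (1.1) if $\hat a$ has a zero. Indeed, testing with the $e_k$ forces the weights to be bounded above and below, whereas $A$ is not bounded below on $\ell^2$. In the plane the condition of [1] fails as well, because it requires $1/\hat a\in L^2$, which any zero of a Lipschitz symbol excludes.

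We answer the questions of [11] for all operators (1.1) with $d=2$. Let $|\cdot|$ denote area for subsets of the plane, and define

$$E_\varepsilon:=\{\omega\in[0,1]^2:|\hat a(\omega)|<\varepsilon\},\qquad V(\varepsilon):=\sup\{|K|:K\subset E_\varepsilon\text{ convex}\}.$$

Smoothness of a solution is measured by $\sigma_n(x):=\min_{|S|\le n}\|x_{S^c}\|_1$, $n\ge0$. Each $x^\dagger\in\ell^1\setminus\{0\}$ defines the class

$$M(x^\dagger):=\{x\in\ell^1:\sigma_n(x)\le\sigma_n(x^\dagger)\text{ for all }n\ge0\}.$$

For a number $\beta\ge0$ we set

$$\varphi(\delta):=\min_{n\ge0}\big(\sigma_n(x^\dagger)+n^{\beta+\frac12}\delta\big),\qquad n_\delta:=\min\{n:\sigma_n(x^\dagger)\le n^{\beta+\frac12}\delta\}\ge1.\tag{1.5}$$

We use the two parameter choices of [11]. The a priori choice is $c_1\delta^p/\varphi(\delta)\le\alpha\le c_2\delta^p/\varphi(\delta)$ with $0<c_1\le c_2$. The discrepancy principle is $\tau_1\delta\le\|Ax_\alpha^\delta-y^\delta\|_2\le\tau_2\delta$ with $1<\tau_1\le\tau_2$, where we put $x_\alpha^\delta=0$ if $\|y^\delta\|_2\le\tau_2\delta$. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a,p,c_1,c_2,\tau_2$.

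THEOREM 1.3. *Let $d=2$ and let Assumption 1.1 hold. If $\hat a$ has a zero, there is a rational number $\beta\ge\frac12$ such that*

$$V(\varepsilon)\asymp\varepsilon^{1/\beta},\qquad0<\varepsilon\le1.\tag{1.6}$$

*If $\hat a$ has no zero, put $\beta=0$. Then the following statements hold for all $x^\dagger\in\ell^1\setminus\{0\}$, $\delta>0$ and $1\le q\le2$.*

(i) *For all $n\ge1$ and $0<\mu\le1$,*
$$n^{\beta+\frac12}\lesssim\gamma_n(\mu)\lesssim\mu^{-2\beta}n^{\beta+\frac12}.$$

(ii) *If $x\in M(x^\dagger)$ and $\|y^\delta-Ax\|_2\le\delta$, both parameter choices give*
$$\|x_\alpha^\delta-x\|_q\lesssim n_\delta^{1/q-1}\varphi(\delta).$$

(iii) *For every map $R$ from $\ell^2$ to sequences, even one depending on $\delta$ and $x^\dagger$, there are $x\in M(x^\dagger)$ and $y^\delta$ with $\|y^\delta-Ax\|_2\le\delta$ and*
$$\|R(y^\delta)-x\|_q\gtrsim n_\delta^{1/q-1}\varphi(\delta).$$

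Thus, for these operators, $\mu$ does not affect the growth of $\gamma_n$, the function $\varphi$ is the minimax rate in $\ell^1$, and the discrepancy principle attains it without knowledge of $\beta$ or $x^\dagger$. No regularity of the decay of $x^\dagger$ is needed. If the decreasing rearrangement of $|x^\dagger|$ is $(n^{-\eta})$ with $\eta>1$, the error as $\delta\to0$ has order

$$\delta^{\frac{\eta-1/q}{\eta+\beta-1/2}},\tag{1.7}$$

which is (1.4) for $q=1$. The exponent depends on the convex subsets of $E_\varepsilon$ rather than on its area, so a curved zero set does less harm than a straight one.

Several of our tools are borrowed. The passage from an ℓ¹–ℓ² inequality to an error bound is the width argument of compressed sensing [2, 14]. Fourier concentration estimates were used for signal recovery in [4], and restriction estimates on finite groups in [13]. Mandel [15] proved interpolation inequalities for symbols vanishing on curved hypersurfaces in $\mathbb R^d$. Our lower bound adapts Knapp's example [21], and our upper bound uses the $L^4$ argument of Fefferman and Zygmund [7, 23]; see also [19] for uniform estimates on convex curves. The step that reaches arbitrary planar symbols, with no loss at flat points, crossings or cusps, is Lemma 2.3.

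Section 2 contains the proof. In Section 3 we treat curved zero sets in every dimension $d\ge2$ and determine $\gamma_n(\mu)$ in both variables. Section 4 evaluates $\beta$ for standard filters.

## 2. Proof of the main theorem.

We first reduce the theorem, in any dimension, to two conditions on a number $\beta\ge0$.

**(U)** For all $h\in\ell^1$ and all real $s\ge1$,
$$\|h\|_2\lesssim s^{-1/2}\|h\|_1+s^\beta\|Ah\|_2 .$$

**(L)** For all sufficiently large real $s$ there are $\omega_0\in\mathbb R^d$ and a matrix $T$ with $\|T\|\le1$ and $|\det T|=1/s$ such that $|\hat a|\lesssim s^{-\beta}$ on $\omega_0+T[-1,1]^d$.

Condition (L) produces sparse vectors that $A$ almost annihilates. To see this we use the Turán–Nazarov inequality [18]. It states that if $f(t)=\sum_{j=1}^Nb_je^{i\lambda_jt}$ with real $\lambda_j$, and $J\subset I$ are intervals, then $\sup_I|f|\le(C|I|/|J|)^{N-1}\sup_J|f|$ with an absolute constant $C$.

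LEMMA 2.1. *If (L) holds, then for each $n\ge1$ there is a real $g\ne0$ with at most $n$ nonzero entries and $\|Ag\|_2\lesssim n^{-\beta-1/2}\|g\|_1$.*

*Proof.* Fix a smooth $\chi\ge0$ that is supported in $[-1,1]^d$ and equals one on $[-\frac12,\frac12]^d$. With $s,\omega_0,T$ from (L), let
$$g_k=e^{2\pi ik\cdot\omega_0}\chi(T^\top k).$$
As $\|T\|\le1$, the unit cubes centred at the points of $\operatorname{supp}g$ lie in a fixed multiple of $T^{-\top}[-1,1]^d$. Hence $|\operatorname{supp}g|\le C_0s$ with $C_0=C_0(d)$.

A symmetric convex body $K$ contains at least $2^{-d}\operatorname{vol}K$ lattice points. Indeed, some translate of $K/2$ contains that many, and their differences lie in $K$. Therefore $\|g\|_1\gtrsim s$.

Let $N=|\operatorname{supp}a|$. The Turán–Nazarov inequality on lines through $\omega_0$ gives $|\hat a(\omega_0+T\zeta)|\lesssim s^{-\beta}(1+|\zeta|)^{N-1}$ for all $\zeta\in\mathbb R^d$. By Fourier inversion,
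$$(a*g)_k=\int_{\mathbb R^d}\hat\chi(\zeta)\,\hat a(\omega_0+T\zeta)\,e^{2\pi ik\cdot(\omega_0+T\zeta)}\,d\zeta ,$$
so $|(a*g)_k|\lesssim s^{-\beta}$. At most $NC_0s$ of these entries are nonzero, whence $\|a*g\|_2\lesssim s^{1/2-\beta}$.

Take $s=n/C_0$ and replace $g$ by its real or imaginary part, whichever has the larger ℓ¹-norm. This proves the claim for large $n$. For the finitely many remaining $n$, take a unit vector. ∎

PROPOSITION 2.2. *In any dimension, (U) and (L) imply statements (i)–(iii) of Theorem 1.3.*

*Proof.* (i) The lower bound follows by inserting $g$ from Lemma 2.1 and $S=\operatorname{supp}g$ into (1.3). For the upper bound let $|S|\le n$ and apply (U) with $s=Cn/\mu^2$. If $C$ is large enough,
$$\|h_S\|_1\le\sqrt n\,\|h\|_2\le\frac\mu2\|h\|_1+C'\mu^{-2\beta}n^{\beta+\frac12}\|Ah\|_2 .$$
Since $\mu\le1$, the term $\frac\mu2\|h_S\|_1$ can be absorbed on the left, which gives (1.3).

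For the other two statements put $m_\delta=\min\{\sigma_{n_\delta-1}(x^\dagger),\,n_\delta^{\beta+1/2}\delta\}$. Every term in the minimum defining $\varphi(\delta)$ is at least $m_\delta$. Evaluating the terms $n=n_\delta-1$ and $n=n_\delta$, we find

$$(n_\delta-1)^{\beta+\frac12}\delta\le m_\delta\le\varphi(\delta)\le2m_\delta.\tag{2.1}$$

(ii) Write $h=x_\alpha^\delta-x$ and $r=\|Ax_\alpha^\delta-y^\delta\|_2$, so that $\|Ah\|_2\le r+\delta$. Let $n$ attain the minimum defining $\varphi(\delta)$, and let $S$ attain $\sigma_n(x)$. Splitting the norms as in [1, 11] gives
$$\|x_\alpha^\delta\|_1-\|x\|_1\ge\|h\|_1-2\|h_S\|_1-2\sigma_n(x).$$
By (1.3) with $\mu=\frac12$ we have $3\|h_S\|_1\le\|h\|_1+2\gamma_n(\frac12)\|Ah\|_2$. Together with (i), this yields

$$\tfrac13\|h\|_1\le\|x_\alpha^\delta\|_1-\|x\|_1+C\varphi(\delta)(1+r/\delta).\tag{2.2}$$

A minimizer of (1.2) satisfies $\|x_\alpha^\delta\|_1-\|x\|_1\le(\delta^p-r^p)/(p\alpha)$. Under the discrepancy principle we thus have $\|x_\alpha^\delta\|_1\le\|x\|_1$ and $r\le\tau_2\delta$. Both inequalities also hold when the principle returns zero. Under the a priori choice, (2.2) gives
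$$\frac{\|h\|_1}{\varphi(\delta)}+\Big(\frac r\delta\Big)^p\lesssim1+\frac r\delta,$$
and $p>1$ forces $r\lesssim\delta$. In either case $\|h\|_1\lesssim\varphi(\delta)$ and $\|Ah\|_2\lesssim\delta$.

If $n_\delta=1$, we finish with $\|h\|_q\le\|h\|_1$. Otherwise (U) with $s=n_\delta-1$ and (2.1) give $\|h\|_2\lesssim n_\delta^{-1/2}\varphi(\delta)$, and Hölder's inequality covers $1<q<2$.

(iii) Take $g$ from Lemma 2.1 with $n=n_\delta$, scaled so that $\|g\|_1=cm_\delta$. For a small constant $c\le1$ we have $\|Ag\|_2\le\delta$. Moreover $\pm g\in M(x^\dagger)$, since $\sigma_n(g)=0$ for $n\ge n_\delta$ and $\|g\|_1\le\sigma_{n_\delta-1}(x^\dagger)$. Both vectors are compatible with $y^\delta=0$. For one of them the error of $R$ is at least
$$\|g\|_q\ge n_\delta^{1/q-1}\|g\|_1\gtrsim n_\delta^{1/q-1}\varphi(\delta).\qquad∎$$

If $\hat a$ has no zero, (U) and (L) are obvious with $\beta=0$. For the rest of this section let $d=2$ and let $\hat a$ have a zero.

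We use two facts about sets and functions definable in the o-minimal structure $\mathbb R_{\rm an}$, that is, described by first-order formulas in polynomials and analytic functions restricted to compact cubes. First, finitely many definable sets admit a common finite decomposition into $C^2$ cells [6]. Second, a positive definable function of $\varepsilon$ equals $c\varepsilon^\nu(1+o(1))$ as $\varepsilon\to0$, with $c>0$ and $\nu\in\mathbb Q$ [5].

Every planar convex set of positive area contains a parallelogram that fills a fixed fraction of it. So $V(\varepsilon)$ is comparable to the definable function
$$\sup\{|\det T|:\omega_0+T[-1,1]^2\subset E_\varepsilon\text{ for some }\omega_0\}.$$
We have $V(\varepsilon)\gtrsim\varepsilon^2$ for $\varepsilon\le1$, because $\hat a$ is Lipschitz and has a zero. Also $V(\varepsilon)\le|E_\varepsilon|\to0$. Hence $V(\varepsilon)\asymp\varepsilon^\nu$ with a rational $\nu\in(0,2]$, which is (1.6) with $\beta=1/\nu$.

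Condition (L) follows on taking $\varepsilon=Cs^{-\beta}$ and shrinking the parallelogram if necessary. The bound $\|T\|\le1$ holds because the parallelogram lies in $[0,1]^2$.

It remains to prove (U). The next lemma shows that, after $E_\varepsilon$ is cut into boundedly many pieces, centrally symmetric subsets are not much larger than convex ones.

LEMMA 2.3. *There is $N_0$, depending only on $a$, such that for each $\varepsilon\in(0,1]$ the set $E_\varepsilon$ is, up to a null set, a disjoint union of at most $N_0$ open sets $F\subset E_\varepsilon$ with*

$$|F\cap(z-F)|\le4V(\varepsilon)\qquad\text{for all }z\in\mathbb R^2.\tag{2.3}$$

*Proof.* Decompose $\{(\varepsilon,\omega_1,\omega_2):0<\varepsilon\le1,\ \omega\in E_\varepsilon\}$ into $C^2$ cells. Subdivide their bases so that the second $\omega_1$-derivatives of the bounding functions have constant sign. Fixing $\varepsilon$, we see that $E_\varepsilon$ is, up to a null set, a disjoint union of a bounded number of sets
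$$F=\{\omega_1\in I,\ u(\omega_1)<\omega_2<v(\omega_1)\}.$$
Here $I$ is an open interval, and each of $u,v$ is convex or concave.

If $u$ is convex and $v$ is concave, then $F$ is convex and (2.3) is clear. If $u$ is concave and $v$ is convex, there is an affine function $l$ with $u\le l\le v$. Its graph cuts $F$ into one set bounded by two concave functions and one bounded by two convex functions. By reflection, it therefore suffices to prove (2.3) when $u$ and $v$ are both convex.

In that case $z-F$ is the region over $z_1-I$ between the concave functions
$$\tilde u(t)=z_2-v(z_1-t)\quad\text{and}\quad\tilde v(t)=z_2-u(z_1-t).$$
The intersection $F\cap(z-F)$ lies over the part of $I\cap(z_1-I)$ where $\tilde u<v$. Since $v-\tilde u$ is convex, this part consists of at most two intervals.

On such an interval $J$ choose an affine function $l$ with $\tilde u\le l\le v$. Apart from the graph of $l$, the intersection over $J$ is covered by
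$$K_1=\{\omega_1\in J,\ u(\omega_1)<\omega_2<l(\omega_1)\},\qquad K_2=\{\omega_1\in J,\ l(\omega_1)<\omega_2<\tilde v(\omega_1)\}.$$
Both sets are convex. Furthermore $K_1\subset F$ because $l\le v$, and $K_2\subset z-F$ because $l\ge\tilde u$. So each has area at most $V(\varepsilon)$, and (2.3) follows. ∎

LEMMA 2.4. *For all $h\in\ell^1(\mathbb Z^2)$ and $0<\varepsilon\le1$,*

$$\|h\|_2\le4N_0V(\varepsilon)^{1/2}\|h\|_1+\frac2\varepsilon\|Ah\|_2.\tag{2.4}$$

*Proof.* Let $f$ be a complex sequence in $\ell^2$ whose Fourier series vanishes on $[0,1]^2\setminus F$, with $F$ from Lemma 2.3. The Fourier series of the pointwise square $f^2$ is the periodic convolution $\hat f*\hat f$.

For fixed $z$, at most four of the sets $F\cap(z+j-F)$, $j\in\mathbb Z^2$, are nonempty. The Cauchy–Schwarz inequality and (2.3) thus give
$$|\hat f*\hat f(z)|^2\le16V(\varepsilon)\,\big(|\hat f|^2*|\hat f|^2\big)(z).$$
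Integration yields $\|f\|_4\le2V(\varepsilon)^{1/4}\|f\|_2$. Summing over the pieces $F$, we get $\|f\|_4\le B\|f\|_2$ with $B=2N_0^{1/2}V(\varepsilon)^{1/4}$ whenever $\hat f$ vanishes outside $E_\varepsilon$.

Apply this to $\hat f=\mathbf 1_{E_\varepsilon}\hat h$. By Hölder's inequality,
$$\|f\|_2^2=\langle h,f\rangle\le\|h\|_{4/3}\|f\|_4\le B\,\|h\|_1^{1/2}\|h\|_2^{1/2}\|f\|_2 .$$
Hence $\|f\|_2\le\frac12B^2\|h\|_1+\frac12\|h\|_2$. Since $|\hat a|\ge\varepsilon$ outside $E_\varepsilon$, we also have $\|h-f\|_2\le\varepsilon^{-1}\|Ah\|_2$. Adding the two bounds proves (2.4). ∎

With $\varepsilon=s^{-\beta}$, inequality (2.4) becomes (U). Proposition 2.2 now completes the proof of Theorem 1.3.

REMARK 2.5. The classical Fourier proof of Nash's inequality [17] gives (2.4) with $|E_\varepsilon|$ in place of $V(\varepsilon)$. For a simple zero along a curve of nonzero curvature these quantities have orders $\varepsilon$ and $\varepsilon^{3/2}$, so that argument would miss the correct exponent.

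## 3. Case study: a curved zero set.

For curved zero sets we can treat all dimensions and find the exact dependence of $\gamma_n$ on $\mu$.

THEOREM 3.1. *Let $d\ge2$ and let Assumption 1.1 hold. Suppose that the zero set $\Sigma\ne\emptyset$ of $\hat a$ in $\mathbb R^d/\mathbb Z^d$ is a smooth hypersurface with nowhere vanishing Gaussian curvature, and that $|\hat a|\asymp\operatorname{dist}(\cdot,\Sigma)^m$ for some integer $m\ge1$. Then statements (i)–(iii) of Theorem 1.3 hold with $\beta=2m/(d+1)$. Moreover,*

$$\gamma_n(\mu)\asymp n^{\frac12+\frac{2m}{d+1}}\,\mu^{-\frac{2m-1}{d+1}}\qquad\text{for all }n\ge1,\ 0<\mu\le1.\tag{3.1}$$

*Proof.* Write $D=\operatorname{dist}(\cdot,\Sigma)$. Choose $r_0>0$ so small that normal coordinates exist on $\{D\le r_0\}$ and the parallel surfaces there have nonzero curvature. The upper bounds follow the argument of Tomas [22].

*Step 1: a kernel estimate.* Let $w$ be bounded, even and supported in $[-\rho,\rho]$ with $\rho\le r_0$, and let its moments of order less than $d$ vanish. We claim that

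$$\Big|\int w(D)\,\hat h\,\overline{\hat g}\,d\omega\Big|\lesssim\|w\|_{L^1}\,\rho^{\frac{d-1}2}\,\|h\|_1\|g\|_1.\tag{3.2}$$

It suffices to bound the Fourier coefficients of $w(D)$. In normal coordinates the $k$-th coefficient is $\int w(r)I_k(r)\,dr$, where $I_k(r)$ is a finite sum of Fourier transforms of smooth densities on parallel surfaces. Each derivative in $r$ contributes at most one power of $k$. Stationary phase [21, Chapter VIII] therefore gives
$$|I_k^{(j)}(r)|\lesssim(1+|k|)^{j-\frac{d-1}2},\qquad|r|\le r_0,\ 0\le j\le d.$$
If $1+|k|\ge1/\rho$, use $j=0$. Otherwise subtract the Taylor polynomial of $I_k$ of degree $d-1$ at zero and use $j=d$. In both cases the coefficient is $O(\|w\|_{L^1}\rho^{(d-1)/2})$, which proves (3.2).

*Step 2: conditions (U) and (L).* Fix a bounded even function $\psi$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$, whose moments of order less than $d$ vanish. Splitting $1=\psi(D/\rho)+(1-\psi(D/\rho))$ in Parseval's identity and using (3.2), we obtain
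$$\|h\|_2^2\lesssim\rho^{\frac{d+1}2}\|h\|_1^2+\rho^{-2m}\|Ah\|_2^2 .$$
For $\rho=r_0s^{-2/(d+1)}$ this is (U).

For (L), take a box centred on $\Sigma$ with half-side $s^{-2/(d+1)}$ in the normal direction and $s^{-1/(d+1)}$ in the tangential directions. On it $D\lesssim s^{-2/(d+1)}$. Proposition 2.2 now gives (i)–(iii).

*Step 3: the upper bound in (3.1).* Let $|S|\le n$ and $\xi=\operatorname{sgn}h_S$. We first show that

$$\int_{D\le r}|\hat\xi|^2\,d\omega\lesssim r\,n^{\frac{d+3}{d+1}}\qquad\text{for all }r>0.\tag{3.3}$$

Put $\rho_n=r_0n^{-2/(d+1)}$. For $r\ge\rho_n$ the claim follows from $\|\xi\|_2^2\le n$. For $r<\rho_n$ write
$$\mathbf 1_{[-r,r]}(t)=w(t)+\frac r{\rho_n}\,w_0(t/\rho_n).$$
Here $w_0$ vanishes outside $[-1,1]$ and is, on that interval, the even polynomial of degree less than $d$ for which the moments of $w$ of order less than $d$ vanish. The prescribed moments of $w_0$ are bounded by two. Hence $|w_0|\lesssim1$ and $\|w\|_{L^1}\lesssim r$. By (3.2), the integral in (3.3) is $O(r\rho_n^{(d-1)/2}n^2+rn/\rho_n)$, which proves (3.3).

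Now take $\rho=c(\mu/n)^{2/(d+1)}$ and split
$$\|h_S\|_1=\int\psi(D/\rho)\,\hat h\,\overline{\hat\xi}\,d\omega+\int\big(1-\psi(D/\rho)\big)\,\hat h\,\overline{\hat\xi}\,d\omega .$$
For a small constant $c$, (3.2) bounds the first term by $\frac\mu2\|h\|_1$. By the Cauchy–Schwarz inequality and a dyadic summation of (3.3), the second term is at most a constant times
$$\|Ah\|_2\Big(\int_{D\ge\rho/2}D^{-2m}|\hat\xi|^2\,d\omega\Big)^{1/2}\lesssim\rho^{\frac12-m}\,n^{\frac{d+3}{2(d+1)}}\,\|Ah\|_2 .$$
Inserting $\rho$ and absorbing $\frac\mu2\|h_S\|_1$ gives the upper bound.

*Step 4: the lower bound in (3.1).* By (i), only small $\mu$ need to be considered. In orthonormal coordinates centred at a point of $\Sigma$, write the surface locally as $\omega_d=\Phi(\omega')$ with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Let $\lambda=c_0n^{-1/(d+1)}$ and $\rho=\kappa\lambda^2$ with $0<\kappa\le1$. With fixed nonnegative smooth bump functions $\chi_1,\chi_2$, define
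$$\hat g(\omega)=\chi_1\Big(\frac{\omega'}\lambda\Big)\,\chi_2\Big(\frac{\omega_d-\Phi(\omega')}\rho\Big).$$

Suppose that $|k'|\le c/\lambda$ and $|k_d|\le c/\lambda^2$ in the rotated frame, with $c$ small. Then the phase $2\pi k\cdot\omega$ varies by less than one on the support of $\hat g$, so $|g_k|\gtrsim\rho\lambda^{d-1}$. By the lattice point bound in the proof of Lemma 2.1, we can fix $c_0$ so small that there are at least $n$ such $k$. Let $S$ consist of $n$ of them. Then
$$\|g_S\|_1\gtrsim\kappa,\qquad\|a*g\|_2\lesssim\rho^m(\rho\lambda^{d-1})^{1/2}\lesssim\kappa^{m+\frac12}n^{-\beta-\frac12}.$$

A partition of unity in $\omega'$ at scale $\sqrt\rho$ splits $\hat g$ into $O(\kappa^{-(d-1)/2})$ pieces. Each has the form $b(T^{-1}(\omega-\omega_0))$, where $T$ maps the unit cube to a tangent parallelepiped of size $\sqrt\rho\times\dots\times\sqrt\rho\times\rho$, and $b$ has uniformly bounded support and derivatives. The Fourier coefficients of such a piece are $O(|\det T|(1+|T^\top k|)^{-d-1})$. Since $\|T\|\lesssim1$, they have bounded ℓ¹-norm. Thus $\|g\|_1\lesssim\kappa^{-(d-1)/2}$.

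Choose $\kappa=C\mu^{2/(d+1)}$ with $C$ so large that $\mu\|g\|_1\le\frac14\|g_S\|_1$. For small $\mu$ we have $\kappa\le1$, as required. For $h$ equal to either the real or the imaginary part of $g$,
$$\|h_S\|_1-\mu\|h_{S^c}\|_1\ge\tfrac14\|g_S\|_1 .$$
Then (1.3) gives $\gamma_n(\mu)\gtrsim\kappa^{1/2-m}n^{\beta+1/2}$, which is the claim. ∎

## 4. Examples.

Table 4.1 lists $\beta$ for five averaging filters on $\mathbb Z^2$. We abbreviate $t_j=2\pi\omega_j$ and omit normalizing factors.

TABLE 4.1. *Exact exponents. The last column is the optimal ℓ¹-rate (1.7) for $\eta=2$.*

| filter | symbol | zero set | $\beta$ | rate |
|---|---|---|---|---|
| three-point | $1+e^{-it_1}+e^{-it_2}$ | two points | $1/2$ | $\delta^{1/2}$ |
| five-point disc | $1+2\cos t_1+2\cos t_2$ | closed curve | $2/3$ | $\delta^{6/13}$ |
| two-point motion | $1+e^{-it_1}$ | line | $1$ | $\delta^{2/5}$ |
| $3\times3$ box | $(1+2\cos t_1)(1+2\cos t_2)$ | crossing lines | $1$ | $\delta^{2/5}$ |
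| $3\times3$ binomial | $(1+\cos t_1)(1+\cos t_2)$ | crossing double lines | $2$ | $\delta^{2/7}$ |

In the first row the differential of $\hat a:\mathbb R^2\to\mathbb C$ is invertible at both zeros, so $V(\varepsilon)\asymp\varepsilon^2$. In the third row $E_\varepsilon$ is a strip whose width has order $\varepsilon$.

In the second row the gradient of the symbol does not vanish on the zero curve $\cos t_1+\cos t_2=-\frac12$. The curvature is a nonzero multiple of $(\cos t_1+\cos t_2)(1-\cos t_1\cos t_2)$, which has no zero on the curve. Theorem 3.1 applies with $m=1$ and gives
$$\gamma_n(\mu)\asymp n^{7/6}\mu^{-1/3}.$$

In the last two rows $|\hat a|\asymp(\operatorname{dist}(\omega_1,Z)\operatorname{dist}(\omega_2,Z))^m$, where $Z$ has at most two points and $m=1$ or $m=2$, respectively. A strip shows that $V(\varepsilon)\gtrsim\varepsilon^{1/m}$. Conversely, let a convex set $K\subset E_\varepsilon$ of positive area have widths $w_1,w_2$ along the axes. A strip of width $\theta w_j$ perpendicular to the $j$-th axis contains at most the fraction $2\theta$ of $K$. So some point of $K$ has $\operatorname{dist}(\omega_j,Z)\ge w_j/20$ for both $j$. Consequently $|K|\le w_1w_2\lesssim\varepsilon^{1/m}$.

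The five-point filter and the motion filter both satisfy $|E_\varepsilon|\asymp\varepsilon$. Their spectral distributions near zero are therefore of the same order, and yet their optimal rates differ.

## 5. Conclusion.

For every nonzero finitely supported kernel on $\mathbb Z^2$ and deterministic noise in $\ell^2$, ℓ¹-regularization with the discrepancy principle is order optimal among all methods, simultaneously on all classes $M(x^\dagger)$. This confirms, for these operators, the optimality suggested in [11]. The rate is that of the diagonal model, with a degree of ill-posedness determined by the largest convex subsets of the sublevel sets of the symbol. For curved zero sets of constant order, (3.1) gives the relation between $\mu$ and $\gamma_n$ in every dimension $d\ge2$.

For $d\ge3$ we have not treated general zero sets. Proposition 2.2 remains valid there, and the missing ingredient is an analogue of (2.4).
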